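# Directed dissimilarities and a six-point condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** A directed dissimilarity, in the sense of Lerman and Kuntz, comes with a total order such that $d(x,z)>\min\{d(x,y),d(y,z)\}$ whenever $x<y<z$. We ask which symmetric dissimilarities admit such an order. The main result is that one exists if and only if one exists on every set of at most six points, and that six cannot be replaced by five. When these orders exist, they all arise from one of them by reversing Apresjan clusters, and one is found in quadratic time by directing the single linkage hierarchy. The same method shows that a dissimilarity without equilateral triangles is Robinsonian if and only if every set of at most five points is. If the defining inequality is made non-strict, the existence problem becomes NP-complete.

**Key-words:** Directed dissimilarities, Directed binary hierarchies, Apresjan clusters, Robinson dissimilarities, Helly-type theorems

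## 1 Introduction

Several models of classification can be tested on small subsets. Three points suffice for ultrametrics [8] and four for tree metrics [3]. Models that depend on an unknown order usually behave otherwise. A dissimilarity $d$ is *Robinsonian* [15] if some total order satisfies

$$d(x,z)\ge\max\{d(x,y),d(y,z)\}\quad\text{whenever } x<y<z, \tag{R}$$

and there are minimal non-Robinsonian dissimilarities of every size from four on.

In order to formalize the hierarchies of association rules of Gras and Kuntz [7], Lerman and Kuntz [11] introduced *directed dissimilarities*. Such an object consists of a total order together with forward and backward values. Every backward value exceeds every forward value, and the forward values satisfy

$$d(x,z)>\min\{d(x,y),d(y,z)\}\quad\text{whenever } x<y<z. \tag{C}$$

In [11] the order is given, and the ultrametric case is put in correspondence with directed binary hierarchies. Suppose instead that only the forward values are known, as a symmetric dissimilarity. Which dissimilarities can be directed, and in how many ways? To our knowledge this question has not been studied.

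The closest earlier work concerns the non-strict inequality

$$d(x,z)\ge\min\{d(x,y),d(y,z)\}\quad\text{whenever } x<y<z. \tag{W}$$

For two-valued $d$, an order satisfying (W) exists exactly when the pairs with the larger value form a comparability graph. Gallai [6] determined the minimal obstructions, and there are infinitely many. For general $d$, (W) defines the *cocomparability matrices* of Laurent and Tanigawa [10], who left their structural characterization open. A different transitivity condition on edge-labelled graphs is studied in [4].

Robinsonian dissimilarities are characterized by the absence of weighted asteroidal triples [9], whose size is unbounded, and are recognized in quadratic time [14]. Bíró, Lehel and Tóth [2] proved Helly-type theorems for orders prescribed on all $r$-subsets, and showed that such statements can also fail. For $r=3$ they obtain that four points suffice when every triple has a prescribed middle. This covers (R) when every triangle has a unique longest side. But (C) typically leaves two possible middles, and arbitrary constraints of that kind cannot be tested on subsets of bounded size (Section 3.4).

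In this paper we show that (C) can nevertheless be tested on six points. This gives a finite list of forbidden ordinal patterns for the cocomparability matrices in which every triangle has a unique shortest side, since (C) and (W) then coincide.

Section 2 describes all the orders satisfying (C). Section 3 contains the six-point theorem and a five-point theorem for Robinson dissimilarities without equilateral triangles. Both constants are optimal. Section 4 constructs an order by means of a directed binary hierarchy. Section 5 shows that deciding (W) is NP-complete, already with three values. Section 6 lists some open questions.

## 2 Compatible orders and Apresjan clusters

In this section we identify the pairs of a set whose directions determine one another. The main result is Theorem 1.

Let $E$ be a set of $n\ge2$ points. A *dissimilarity* on $E$ is a symmetric real function $d$ which is zero on the diagonal and positive elsewhere. We write $xy$ for the pair $\{x,y\}$ and $S+v$ for $S\cup\{v\}$. A *triangle* is a set of three points.

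**Definition 1** *A total order on $S\subseteq E$ is* compatible *if it satisfies (C). The set $S$ is* directable *if it has a compatible order.*

Setting the backward values to $+\infty$ turns a compatible order into a directed dissimilarity in the sense of [11, Definition 4]. Conversely, the order of a directed dissimilarity is compatible with its forward values.

An equilateral triangle is not directable. **Until the end of Section 3.1 we assume that there is no equilateral triangle.** We treat two cases at once: an order is called *admissible* if it satisfies (C) in the first case, and if it satisfies (R) in the second.

The point $y$ may be the middle of $\{x,y,z\}$ exactly when $xz$ is not a shortest side (case C), or is a longest side (case R). So a triangle has one or two possible middles. We write $xy|z$ when both $x$ and $y$ are possible. Explicitly, $xy|z$ means

$$d(x,y)<\min\{d(x,z),d(y,z)\}\ \text{ in case C},\qquad d(x,y)<d(x,z)=d(y,z)\ \text{ in case R}.$$

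**Definition 2** *A pair $xy$* reaches *a point $z$ if $z\in xy$ or if $xy|z$ fails. Let $|S|\ge 2$. A pair of $S$ is* dominant *in $S$ if it reaches every point of $S$, and $D(S)$ denotes the set of these pairs. The set $S$* reaches *$v\notin S$ if one of its pairs does. It is* closed *if it reaches no point outside itself.*

A pair dominant in $S$ is dominant in every subset of $S$ containing it. In case C the closed sets are the *Apresjan clusters* [1] with at least two points, $E$ included. Starting from a pair $e$ and adding reached points one at a time, we always end with the smallest closed set containing $e$. We denote it by $\mathrm{cl}(e)$.

Fix a reference direction on every pair. An order is then encoded by signs $o(e)=\pm1$, and the reverse order by $-o$. A choice of signs is a total order as soon as it is one on every triangle.

**Lemma 1** *The admissible orders of a triangle $T$ have exactly two restrictions to $D(T)$, and these are opposite. Every choice of signs on $T$ extending one of them is an admissible order.*

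*Proof:* If there is one possible middle, all three pairs are dominant and there are two admissible orders. If $xy|z$, then $D(T)=\{xz,yz\}$. The admissible orders are then those placing $z$ first or last, with either direction on $xy$. □

**Lemma 2** *Let $|S|\ge2$.*

1. *If $x^*$ is a point of $S$ farthest from $x\in S$, then $xx^*\in D(S)$.*
2. *The graph with vertex set $S$ and edge set $D(S)$ is connected.*
3. *If $S$ reaches $v$, then $D(S)\cap D(S+v)\neq\emptyset$.*

*Proof:* In both cases $xy|z$ implies that $xy$ is strictly shorter than $xz$ and $yz$. This gives 1.

For 2, take a spanning tree of $S$ of maximum total length. If an edge $xy$ of this tree satisfied $xy|z$ with $z\in S$, it could be replaced by $xz$ or by $yz$, giving a longer spanning tree. So all its edges are dominant.

For 3, we need a pair of $D(S)$ that reaches $v$. In case C there are $x,y\in S$ with $d(x,v)\le d(x,y)\le d(x,x^*)$, and $xx^*$ is such a pair. In case R, suppose that there is none. By 2, the function $d(\cdot,v)$ is constant on $S$. By 1, its value exceeds the diameter of $S$. Hence $xy|v$ for all pairs $xy$ of $S$, a contradiction. □

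**Lemma 3** *Two admissible orders of $S$ are either equal or opposite on $D(S)$.*

*Proof:* Two distinct pairs of $D(S)$ with a common point are dominant in their triangle. By Lemma 1, the product of their signs is the same in all admissible orders. Now apply Lemma 2(2). □

**Theorem 1** *Suppose that $E$ is directable, and let $c$ be the number of its Apresjan clusters with at least two points. There are exactly $2^c$ compatible orders. Every cluster is an interval of each of them, and they are all obtained from one of them by successively reversing clusters.*

*Proof:* If $A$ is a cluster, then $xy|z$ for all distinct $x,y\in A$ and all $z\notin A$. So $A$ is an interval.

Let $P(A)$ be the set of pairs $e$ with $\mathrm{cl}(e)=A$. It contains $D(A)$, and the $c$ sets $P(A)$ partition the pairs of $E$. Let $o,o'$ be compatible orders and let $e\in P(A)$. Consider a sequence $e=S_0\subset\dots\subset S_m=A$ in which each step adds one reached point. The product $oo'$ is constant on each $D(S_i)$ by Lemma 3, and $D(S_i)$ meets $D(S_{i+1})$ by Lemma 2(3). Thus $oo'$ has the same value on $e$ as on $D(A)$. It is therefore constant on $P(A)$, and there are at most $2^c$ compatible orders.

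Conversely, the dominant pairs of a triangle all have the same closure. By Lemma 1, changing all signs on one set $P(A)$ turns a compatible order into a compatible order. So there are exactly $2^c$.

Reversing the interval $A$ changes the signs on the sets $P(B)$ with $B\subseteq A$. By treating the clusters from the largest to the smallest, we obtain any combination of changes. □

The sets $P(A)$ play the role of Gallai's implication classes [6]. For an ultrametric without equilateral triangles, the clusters are the $n-1$ non-singleton classes of its binary dendrogram. Theorem 1 then gives the $2^{n-1}$ directed binary hierarchies carried by that dendrogram.

## 3 The six-point condition

In this section we pass from orders on small subsets to an order on $E$. Proposition 1 reduces the problem to finding four pairs that do not cover $E$. Theorems 2 and 3 are obtained by choosing these pairs.

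### 3.1 Assembling an order

**Definition 3** *Let $S$ reach two distinct points $u,v\notin S$, and put $T=S+u+v$. A* frame *for $(S,u,v)$ consists of four pairs, not necessarily distinct:*

$$g\in D(S)\cap D(S+u),\qquad h\in D(S)\cap D(S+v),$$
$$g'\in D(S+u)\cap D(T),\qquad h'\in D(S+v)\cap D(T).$$

*Its* support *is $g\cup h\cup g'\cup h'$.*

Frames exist by Lemma 2(3). If a pair of $D(S)$ reaches both $u$ and $v$, four copies of it form a frame, which we call *trivial*.

**Proposition 1** *Suppose that $n\ge6$ and that every proper subset of $E$ has an admissible order. Suppose also that every $(S,u,v)$ as in Definition 3 with $S+u+v=E$ has a frame whose support is not $E$. Then $E$ has an admissible order.*

*Proof:* Let $e,f$ be pairs that are both dominant in $e\cup f$. Put $s(e,f)=o(e)o(f)$, where $o$ is an admissible order of $e\cup f$. By Lemma 3 this does not depend on $o$. An admissible order of a larger set gives the same product. Consequently,

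$$s(e_1,e_2)\,s(e_2,e_3)\cdots s(e_k,e_1)=1 \tag{1}$$

whenever the factors are defined and $e_1\cup\dots\cup e_k\ne E$.

**First step.** Call $\sigma:D(S)\to\{\pm1\}$ a *sense* of $S$ if $\sigma(e)\sigma(f)=s(e,f)$ for all $e,f\in D(S)$. We show that every $S$ with $|S|\ge2$ has exactly two senses, which are opposite. A sense is determined by one of its values, so only existence needs proof. For $S\ne E$, restrict an admissible order to $D(S)$.

For $S=E$, fix $e,f\in D(E)$ and put $\varphi(k)=s(e,k)s(k,f)$ for $k\in D(E)$. If $k,k'\in D(E)$ have a common point, then $e\cup k\cup k'$ and $f\cup k\cup k'$ have at most five points each. By (1),

$$s(e,k)s(e,k')=s(k,k')=s(k,f)s(k',f),$$

so $\varphi(k)=\varphi(k')$. By Lemma 2(2), $\varphi$ is constant, and its value is $\varphi(e)=s(e,f)$. Hence, for any fixed $k\in D(E)$, the function $s(\cdot,k)$ is a sense of $E$.

**Second step.** We choose a sense $\sigma_S$ of every $S$ in such a way that

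$$\sigma_S=\sigma_{S+v}\ \text{ on } D(S)\cap D(S+v)\quad\text{whenever $S$ reaches $v$.} \tag{2}$$

We use downward induction on $|S|$, following the pattern of Newman's diamond lemma [12]. If $S$ is closed, choose either sense.

Otherwise, let $v$ be a point reached by $S$. The set $D(S)\cap D(S+v)$ is nonempty, so exactly one sense $\sigma^v$ of $S$ agrees with $\sigma_{S+v}$ on it. We must show that $\sigma^u=\sigma^v$ for any two reached points $u\neq v$.

Put $T=S+u+v$ and take a frame whose support is not $E$. If $T\ne E$, any frame will do. The set $S+u$ reaches $v$, and $S+v$ reaches $u$. So the induction hypothesis gives

$$\sigma^u(g)=\sigma_{S+u}(g)=s(g,g')\,\sigma_T(g'),\qquad \sigma^v(h)=\sigma_{S+v}(h)=s(h,h')\,\sigma_T(h').$$

Multiplying and using (1), we obtain

$$\sigma^u(g)\,\sigma^v(h)=s(g,g')\,s(g',h')\,s(h',h)=s(g,h)=\sigma^u(g)\,\sigma^u(h).$$

Thus $\sigma^u$ and $\sigma^v$ agree on $h$, and they are equal. We take this common sense as $\sigma_S$.

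**Third step.** Give every pair $e$ the sign $o(e)=\sigma_e(e)$. Let $T$ be a triangle. Each $e\in D(T)$ reaches the third point of $T$, so $o(e)=\sigma_T(e)$ by (2). By Lemma 1, $o$ is an admissible order on $T$. As this holds for every triangle, $o$ is an admissible order of $E$. □

### 3.2 Directable dissimilarities

**Theorem 2** *For any dissimilarity, $E$ is directable if and only if every subset of at most six points is directable.*

*Proof:* Necessity is clear. Suppose that all subsets of at most six points are directable and that $E$ is not. There is then no equilateral triangle. Replace $E$ by a minimal non-directable subset, so that $n\ge7$. By Proposition 1, it is enough to find, for each $(S,u,v)$ with $S+u+v=E$, a frame supported on at most six points.

For $x\in S$, let $x^*$ be a point of $S$ farthest from $x$. Since $S$ reaches $u$ and $v$, there are $a,b\in S$ with

$$d(a,u)\le d(a,a^*),\qquad d(b,v)\le d(b,b^*).$$

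The pairs $g=aa^*$ and $h=bb^*$ are dominant in $S$, and they reach $u$ and $v$ respectively. If $g$ reaches $v$, or $h$ reaches $u$, we have a trivial frame. Otherwise

$$d(a,v)>d(a,a^*)\ge d(a,u),\qquad d(b,u)>d(b,b^*)\ge d(b,v).$$

So $v$ is the point of $E$ farthest from $a$, and $u$ is the point of $E$ farthest from $b$. By Lemma 2(1), the pairs $g'=bu$ and $h'=av$ are dominant in $E$, hence in $S+u$ and $S+v$ respectively. The resulting frame is supported on $\{a,a^*,b,b^*,u,v\}$. □

By the compactness theorem of propositional logic, Theorem 2 also holds for infinite sets.

### 3.3 Robinson dissimilarities

Lerman and Kuntz observed that (R) implies (C) when there is no equilateral triangle [11, Section 5]. The same hypothesis makes (R) a local condition.

**Theorem 3** *A dissimilarity without equilateral triangles is Robinsonian if and only if its restriction to every set of at most five points is Robinsonian.*

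*Proof:* As above, we may assume that $E$ is a minimal non-Robinsonian set with $n\ge6$. Given $(S,u,v)$ with $S+u+v=E$, we find a frame supported on at most five points. Let $\Delta$ be the diameter of $S$. Every pair of $S$ of length $\Delta$ is dominant in $S$.

Take an order of $S+u$ satisfying (R), and let $a$ and $b$ be the first and last points of $S$ in it. Then $d(a,b)=\Delta$. We claim that $ab$ reaches $u$. Otherwise $d(a,u)=d(b,u)>\Delta$, and $u$ is at an end of the order. The function $d(\cdot,u)$ is then monotone on $S$, hence constant and greater than $\Delta$. This is impossible, since $S$ reaches $u$.

In the same way, some pair $h=pq$ of $S$ of length $\Delta$ reaches $v$. If $h$ reaches $u$, we have a trivial frame. So assume $h|u$, that is, $d(p,u)=d(q,u)>\Delta$.

Name the points so that $a\le p<q\le b$ in the order of $S+u$. By (R), the pairs $aq$ and $pb$ have length $\Delta$. If neither reached $u$, we would have

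$$d(a,u)=d(q,u)=d(p,u)=d(b,u)>\Delta,$$

contrary to the claim. Let $g$ be one of these two pairs that reaches $u$. It has a point in common with $h$. Again we may assume $g|v$.

By Lemma 2(1), both $pu$ and $qu$ are dominant in $S+u$. If neither reached $v$, we would have $d(p,v)=d(u,v)=d(q,v)>d(p,u)>\Delta$, and $h$ would not reach $v$. So one of them, $g'$, is dominant in $E$. Exchanging the roles of $(h,u)$ and $(g,v)$ gives a pair $h'\in D(E)$ that joins $v$ to a point of $g$. The frame is supported on $g\cup h\cup\{u,v\}$, which has at most five points. □

### 3.4 Illustration

**Six points are needed in Theorem 2.** Consider the following dissimilarity.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ |
|---|---|---|---|---|---|---|
| $x_1$ | 0 | 1 | 4 | 2 | 5 | 5 |
| $x_2$ | 1 | 0 | 2 | 4 | 3 | 5 |
| $x_3$ | 4 | 2 | 0 | 1 | 5 | 3 |
| $x_4$ | 2 | 4 | 1 | 0 | 5 | 5 |
| $x_5$ | 5 | 3 | 5 | 5 | 0 | 1 |
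| $x_6$ | 5 | 5 | 3 | 5 | 1 | 0 |

The pairs $A=x_1x_2$, $B=x_3x_4$ and $C=x_5x_6$ are Apresjan clusters, so they would be intervals of a compatible order. The relations $x_3x_6|x_1$, $x_2x_5|x_4$ and $x_2x_3|x_5$ prevent $A$, $B$ and $C$, respectively, from lying between the other two. So $E$ is not directable.

An order with consecutive blocks $A,B,C$ violates (C) only on $\{x_2,x_4,x_5\}$. An order with blocks $B,A,C$ violates it only on $\{x_1,x_3,x_6\}$. These two triangles partition $E$, so every five points are directable. Both conclusions rest on strict inequalities. They therefore survive a small perturbation that makes all values distinct.

**Five points are needed in Theorem 3.** On the vertices of an $m$-gon, $m\ge4$, give length 1 to the sides and length 2 to the diagonals. Every proper subset is Robinsonian. The whole set is not, since each vertex would have to lie between its two neighbours. For $m=5$ there is no equilateral triangle. Larger values of $m$ show that this hypothesis cannot be dropped.

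**Directions can depend on one another at long range.** On $\{0,\dots,m\}$ with $d(i,j)=|i-j|$ we have $c=1$, so the direction of $\{0,1\}$ determines that of $\{0,m\}$. Adding a reached point at most doubles the diameter of a set. Hence no subset with fewer than $\log_2m$ points imposes this dependence. Theorem 2 says that contradictions between such dependences can still be detected on six points.

**The constraints must come from a dissimilarity.** On $\{-1,0,1,\dots,m\}$, $m\ge3$, forbid in each triangle the largest point as middle, with the following exceptions. In $\{0,j,j+1\}$, for $1\le j<m$, forbid $0$ instead. In $\{0,1,m\}$, forbid $1$ instead.

The triangles containing $-1$ force each $k\ge1$ to precede or to follow all smaller points. The exceptions then put $j$ and $j+1$ on the same side of $0$, and put $1$ and $m$ on opposite sides. This is impossible. Now delete any $j\ge1$. Starting from $-1,0$, insert the other points in increasing order, at the right end if they are smaller than $j$ and at the left end otherwise. All remaining constraints hold. So every unsatisfiable subset has at least $m$ points.

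## 4 Directed binary hierarchy associated with a directable dissimilarity

In this section we construct a compatible order by directing the forks of the single linkage hierarchy. The main result is Theorem 4.

### 4.1 Definitions

Rank the pairs by increasing length, breaking ties in any fixed way, and insert them one by one into a graph on $E$. The connected components that appear form a binary hierarchy $H$. Let $\nu(xy)$ be its lowest node containing $x$ and $y$.

A sign $\varepsilon(\nu)$ at each internal node specifies which child is on the left. This turns $H$ into a directed binary hierarchy, which determines a total order on $E$ [11, Theorem 1].

Call $(a,b,z)$ *active* if $\nu(ab)$ is strictly below $\nu(az)$ and $d(a,z)\le d(a,b)$. Whatever the signs, $z$ is an end of this triangle, and the middle is determined by the product $\varepsilon(\nu(ab))\,\varepsilon(\nu(az))$. The *equation* of an active triple prescribes this product so that the middle is whichever of $a,b$ is nearer to $z$, with $a$ chosen in case of a tie.

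**Lemma 4** *If $E$ is directable, its compatible orders are exactly the orders given by the solutions $\varepsilon$ of all these equations.*

*Proof:* Consider a compatible order and a class $K$ of $H$. The class $K$ is a connected component at some stage of the insertion. Suppose that $y\notin K$ lies between two points of $K$. Then $y$ lies between the ends of an edge $xz$ of that component. By (C), $xy$ or $yz$ is strictly shorter than $xz$, and was inserted earlier. This gives $y\in K$, a contradiction. So every class is an interval, and the order comes from some $\varepsilon$.

In an active triple, the shorter of $az$ and $bz$ is a shortest side. The point opposite to it cannot be the middle, so $\varepsilon$ satisfies the equation.

Conversely, let $\varepsilon$ be a solution. Write any triangle as $\{a,b,z\}$ with $\nu(ab)$ strictly below $\nu(az)$. If neither $(a,b,z)$ nor $(b,a,z)$ is active, then $ab|z$, and (C) holds because $z$ is an end. Otherwise the triangle has the same middle as in every compatible order, and (C) holds again. □

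### 4.2 Algorithmic construction

**Algorithm DO (Directed-Order)**

1. Build $H$ and the table of the nodes $\nu(xy)$.
2. For each $a\in E$, let $\nu_1,\dots,\nu_k$ be the internal nodes above $a$, from bottom to top. Among the points $b$ with $\nu(ab)=\nu_i$, let $p_i$ be one nearest to $a$ and $q_i$ one farthest from $a$. Start with an empty stack, and for $j=1,\dots,k$:
   - while the stack is nonempty and its top index $i$ satisfies $d(a,q_i)\ge d(a,p_j)$, pop $i$ and record the equation of $(a,q_i,p_j)$;
   - among $j$ and the indices just popped, push one index $i$ maximizing $d(a,q_i)$.
3. Regard the recorded equations as edges between nodes of $H$. Solve those of a spanning forest, and output the resulting order.

### 4.3 Properties

**Theorem 4** *Algorithm DO runs in time $O(n^2)$, and its output is compatible whenever $E$ is directable. For an arbitrary dissimilarity, one can find in time $O(n^{2.69})$ either a compatible order or a non-directable set of at most six points.*

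*Proof:* The hierarchy $H$ and the table are obtained in time $O(n^2)$ from a minimum spanning tree. Step 2 takes time $O(n)$ for each $a$, since each value of $j$ causes one push. Step 3 handles $O(n^2)$ equations.

Fix $a$. For $i<j$, join $\nu_i$ and $\nu_j$ if some active triple $(a,b,z)$ has $\nu(ab)=\nu_i$ and $\nu(az)=\nu_j$. This happens exactly when $d(a,p_j)\le d(a,q_i)$. We claim that, after stage $j$:

- the stack holds one index $i$ for each component of the graph induced on $\nu_1,\dots,\nu_j$, and this index maximizes $d(a,q_i)$ in its component;
- these maxima increase strictly from the bottom of the stack to the top.

Indeed, the new node $\nu_j$ is adjacent to a component if and only if it is adjacent to the representative of that component. So exactly the adjacent components are popped. The remaining indices satisfy $d(a,q_i)<d(a,p_j)\le d(a,q_j)$, which preserves monotonicity.

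It follows that the recorded equations have the same connected components as the full system. If $E$ is directable, the full system is consistent by Lemma 4. It then has the same solutions as any spanning forest, so the output is compatible.

To test the output, put $M(x,y)=d(x,y)$ for $x<y$, and $M(x,y)=0$ otherwise. Condition (C) says that

$$\max_y\min\{M(x,y),M(y,z)\}<d(x,z)\quad\text{for all } x<z.$$

The (max, min)-product of two $n\times n$ matrices can be computed in time $O(n^{2.69})$ [5]. So directability is decided within that time.

If $E$ is not directable and $n\ge7$, split it into seven parts of nearly equal size. By Theorem 2, the complement of one part is not directable. Find such a complement by seven tests, and repeat on it. The sizes decrease geometrically, so the total time is $O(n^{2.69})$. □

Branching on the points of an obstruction gives the following consequence.

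**Corollary 1** *One can decide in time $O(6^kn^{2.69})$ whether deleting at most $k$ points makes $E$ directable.*

A quadratic bound for the decision problem would give a quadratic algorithm for detecting triangles in graphs.

**Proposition 2** *From a graph on $m\ge2$ vertices one can build, in time $O(m^2)$, a dissimilarity on $3m$ points which is directable if and only if the graph is triangle-free.*

*Proof:* Take three copies $V_1,V_2,V_3$ of the vertex set $\{1,\dots,m\}$, with $d(i,j)=|i-j|/m$ inside each copy. If $ij$ is an edge, put $d(i_1,j_2)=d(i_2,j_3)=3$ and $d(i_1,j_3)=2$. Otherwise, including when $i=j$, put $d(i_1,j_2)=d(i_2,j_3)=1$ and $d(i_1,j_3)=4$.

In a compatible order the three copies are intervals, and the triangle $\{1_1,1_2,1_3\}$ puts $V_2$ in the middle. A triangle $ijk$ of the graph then violates (C) on $\{i_1,j_2,k_3\}$. If the graph is triangle-free, listing $V_1,V_2,V_3$, each in its natural order, satisfies (C). □

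## 5 The non-strict inequality

In this section we show that the strictness of (C) is essential.

**Theorem 5** *Deciding whether some order satisfies (W) is NP-complete, even when all off-diagonal values belong to $\{1,2,3\}$.*

*Proof:* Membership in NP is clear. It is NP-complete to decide whether some total order satisfies a given list of constraints "$y$ is between $x$ and $z$" [13]. Each such constraint is equivalent to two constraints saying that $x$, respectively $z$, is not between the other two elements. So the problem is also NP-complete for constraints "$j$ is not between $i$ and $k$".

For each constraint $\gamma$ of the latter form, create three points $i_\gamma,j_\gamma,k_\gamma$. The points created for one element form a *block*. Put $d=1$ inside blocks. Put $d(i_\gamma,j_\gamma)=d(j_\gamma,k_\gamma)=3$ for every $\gamma$, and $d=2$ on all other pairs.

A violation of (W) is a triple $p<q<r$ with $d(p,r)<\min\{d(p,q),d(q,r)\}$. There is no violation with $d(p,r)=1$ exactly when the blocks are intervals. There is no violation with $d(p,r)=2$ exactly when no $j_\gamma$ lies between $i_\gamma$ and $k_\gamma$. Hence an order satisfying (W) exists if and only if the constraints are satisfiable. □

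Unless NP = coNP, cocomparability matrices therefore have no characterization by obstructions of polynomial size that can be checked in polynomial time. Together with Theorem 2, this answers the question of [10] on these matrices in two parts. There is a finite characterization when every triangle has a unique shortest side. Under the same complexity assumption, there is no efficiently checkable one in general.

## 6 Conclusion and further work

The inequality that defines directed dissimilarities can be tested on six points, although it refers to an unknown global order. When compatible orders exist, each of them directs the single linkage hierarchy, and their number is determined by the Apresjan clusters.

Three questions remain open. The first is to list explicitly the minimal non-directable ordinal patterns, which are finite in number by Theorem 2. The second is whether deciding directability is strictly harder than detecting a triangle in a graph. The third is whether every minimal non-Robinsonian dissimilarity on $n$ points contains $\lfloor n/2\rfloor$ mutually equidistant points. Theorem 3 proves this for $n\le7$, and the polygons of Section 3.4 show that the bound could not be improved.
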